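\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\MG}{\mathbb{M}_{AP}}
\newcommand{\MC}{\mathbb{M}_{MC}}
\newcommand{\eps}{\varepsilon}

\title{Coalitional Edge Hiding in the Maximum Vertex-Weighted Bipartite $b$-matching: the Optimal Ex-Ante Group Strategyproof Ratio is $e/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study collusion in the Maximum Vertex-weighted $b$-Matching (MVbM) problem. Tasks have public values, risk-neutral agents can hide edges but cannot invent them, and there are no payments. Auricchio, Ma, and Zhang proved that the best approximation ratio of a deterministic truthful mechanism is $2$, and proposed to study randomization. We determine what randomization can achieve if coalitions must be deterred as well. A mechanism is \emph{ex-ante group strategyproof} if no coalition has a plan for misreporting that strictly raises the expected utility of every member under some distribution of inputs. Equivalently, no coalition can make all its members better off by exchanging favours over repeated runs. We prove that the optimal worst-case ratio of such mechanisms is exactly $e/2\approx1.359$. First, we show that a lottery over $b$-matchings can always give every agent $2/e$ of its marginal contribution to the agents that precede it. The resulting mechanism runs in expected polynomial time and also resists the under-reporting of capacities. We then prove that no ex-ante group strategyproof mechanism does better, even with unit capacities. Finally, no such mechanism has a bounded ratio if it is anonymous, or if the value of a task may depend on the agent.
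\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design, Matching Problem, Group Strategyproofness, Randomized Mechanisms, Approximation Ratio

\section{Introduction}

A university that takes part in a research assessment must credit each submitted publication to one of its authors, and each author can be credited only a few times. The university wants the highest total score. A lecturer, however, wants credit for strong papers, and may omit a weak one in order to obtain it. Auricchio, Ma, and Zhang \cite{AMZ} modelled this conflict as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which agents can hide their edges to tasks (see also \cite{AZ}). They proved that a greedy mechanism, $\MG$, is truthful with approximation ratio $2$, and that no deterministic truthful mechanism does better. They also proved that $\MG$ is group strategyproof when the tasks have distinct values. Their first suggestion for future work is a theoretical study of mechanisms that shuffle the agents at random.

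In this application the agents are colleagues, and the assessment is repeated. A lecturer can give up a publication to a co-author in one round and have the favour returned in the next. Group strategyproofness does not exclude such agreements, since it considers one input at a time. The mechanism $\MG$ resists them, in the sense that some member of the coalition always fails to gain. Its shuffled version does not (Example \ref{ex:shuffle}). We ask whether randomization can improve on the ratio $2$ without giving up this protection, and by how much.

\medskip\noindent\textbf{Matching with hidden edges.}
Dughmi and Ghosh \cite{DG} introduced assignment problems without money in which values are public and edges are private. Their lower bound of about $1.09$ for randomized truthful mechanisms applies to the MVbM problem. Later works cover generalized assignment \cite{CGL,FB}, predictions \cite{CKST}, and exchange systems \cite{CKKM}. When all values are equal, optimal truthful mechanisms exist \cite{DG,BEF}. For arbitrary values and unit capacities, running $\MG$ in a uniformly random order is the Ranking algorithm of \cite{KVV}, with tasks arriving by decreasing value. Its guarantee, applied to every prefix of the tasks, gives the ratio $e/(e-1)\approx1.582$. We know of no better published ratio for the MVbM problem, even against individual manipulations.

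\medskip\noindent\textbf{Collusion.}
Kivinen and Tumennasan \cite{KT} strengthen group strategyproofness to coalitions that deviate at the interim stage. We consider agreements made before the input is drawn. Coalitions that can exchange money are studied by Schummer \cite{Sch} and by Goldberg and Hartline \cite{GH}, who show in other settings that few mechanisms resist them.

\subsection*{Our Contributions}

Throughout the paper, agents maximize the expected total value of their tasks. As in \cite{AMZ}, they may hide edges or capacity, but cannot overstate either. We call a mechanism \emph{ex-ante group strategyproof} if no coalition can strictly raise the expected utility of all its members, whatever the distribution of the inputs. Our main result is the following.
\begin{quote}
\emph{The best worst-case approximation ratio of a randomized ex-ante group strategyproof mechanism for the MVbM problem is exactly $e/2$.}
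\end{quote}

\noindent\textbf{The mechanism $\MC$.}
With money, we could pay each agent its marginal contribution to the agents before it, and the first member of a coalition would never gain. Marginal vectors \cite{Edm,Sha} and the monotonicity of rules built from them \cite{You} are classical. So is the device of discarding part of an allocation to control incentives \cite{CGG,FB}. The difficulty is that, without money, marginal contributions cannot in general be delivered. We prove that $2/e$ of them always can (Theorem \ref{thm:lottery}). This gives an ex-ante group strategyproof mechanism $\MC$ with ratio $e/2$ (Theorem \ref{thm:mech}). At an arbitrarily small cost, a variant also excludes agreements in which some members merely break even (Theorem \ref{thm:strong}). This variant is group strategyproof in the sense of \cite{AMZ}, in expected utilities, even when values are tied.

\medskip\noindent\textbf{The lower bound.}
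No ex-ante group strategyproof mechanism has a ratio below $e/2$ (Theorem \ref{thm:lower}). We make no assumption on the symmetry, form, or running time of the mechanism. From any such mechanism we extract either a priority hierarchy or a rule that resists side payments. We then show that the first alternative costs a factor $e/2$, and that the second costs an unbounded factor.

\medskip\noindent\textbf{The role of priorities and of common values.}
An ex-ante group strategyproof mechanism has an unbounded ratio if it is anonymous (Theorem \ref{thm:anon}), or if it must handle values that depend on the agent (Theorem \ref{thm:edge}). Table \ref{tab} compares the mechanisms. We do not determine the optimal ratio under truthfulness alone, or under group strategyproofness on a single input.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & Truthful & Group SP & Ex-ante Group SP & Efficiency\\
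\midrule
$\MG$ \cite{AMZ} & Yes & For distinct values & Yes & $ar=2$\\
$\MC$ & Yes & No & Yes & $ar=e/2$\\
$\MC^{\eps}$ & Yes & Yes & Yes (strongly) & $ar\le e/(2-2\eps)$\\
\bottomrule
\end{tabular}
\caption{The mechanisms and their properties, in expected utilities. ``Group SP'' is the notion of \cite{AMZ}, which allows coalition members that break even. Every mechanism with ``Yes'' under ``Ex-ante Group SP'' has $ar\ge e/2$.}
\label{tab}
\end{table}

\section{Preliminaries}

In this section, we fix the notation and collect the standard facts that we use. Their proofs can be found in \cite{Schrijver}.

\medskip\noindent\textbf{The Maximum Vertex-weighted $b$-Matching Problem.}
An input consists of agents $A=\{a_1,\dots,a_n\}$, tasks $T=\{t_1,\dots,t_m\}$, edges $E\subseteq A\times T$, integer capacities $b_i\ge1$, and values $q_j>0$. We often identify agents and tasks with their indices, and we write $T_i$ for the set of tasks adjacent to $a_i$. A $b$-matching is a subset of $E$ with at most $b_i$ edges at each agent $a_i$ and at most one edge at each task. Its value is the total value of its tasks.

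For $S\subseteq A$, let $v(S)$ be the largest value of a $b$-matching that uses only agents in $S$. Let $r(S,\theta)$ be the largest size of a $b$-matching between $S$ and the tasks of value greater than $\theta$. The sets of tasks that can be matched into $S$ form a matroid, and its greedy basis contains exactly $r(S,\theta)$ tasks of value greater than $\theta$. Hence
\begin{equation}\label{eq:layers}
v(S)=\int_0^\infty r(S,\theta)\,d\theta .
\end{equation}
Each $r(\cdot,\theta)$ is monotone and submodular, and therefore so is $v$. For a vector $\varphi\in\mathbb{R}^A$, we write $\varphi(S)=\sum_{i\in S}\varphi_i$.

\medskip\noindent\textbf{Lotteries and Duality.}
A \emph{fractional $b$-matching} is a vector $x\in\mathbb{R}_{\ge0}^E$ with $\sum_jx_{ij}\le b_i$ and $\sum_ix_{ij}\le1$. These vectors are exactly the marginals of lotteries over $b$-matchings, and a lottery with given marginals can be found in polynomial time. Given weights $\lambda\in\mathbb{R}^A_{\ge0}$, we set
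\[
W(\lambda)=\max_x\sum_{(i,j)\in E}\lambda_iq_jx_{ij},\qquad S_s=\{i\in A:\lambda_i>s\},
\]
where $x$ ranges over the fractional $b$-matchings. By linear programming duality,
\begin{equation}\label{eq:dual}
W(\lambda)=\min\Big\{\sum_ib_iy_i+\sum_jz_j\ :\ y,z\ge0,\quad y_i+z_j\ge\lambda_iq_j\ \text{ for all }(i,j)\in E\Big\}.
\end{equation}

\section{The MVbM Problem with Colluding Agents}

In this section, we define the incentive requirement and construct a mechanism that meets it with ratio $e/2$.

\subsection{The Game-Theoretical framework for coalitions}

\textbf{The Strategy Space of the Agents.}
We use the two settings of \cite{AMZ}. In the Edge Manipulation Setting (EMS), each agent reports a non-empty subset of its edges. In the Edge and Capacity Manipulation Setting (ECMS), it also reports a capacity between $1$ and $b_i$. Given a non-empty coalition $C\subseteq A$, a \emph{$C$-manipulation} of an input $I$ is an input obtained when the members of $C$ make such reports and all the other agents are truthful.

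\medskip\noindent\textbf{The Mechanisms.}
A mechanism $\mathbb{M}$ maps every reported input $I$, of any size, to a lottery over its $b$-matchings. If $x$ is the vector of marginals, the utility of $a_i$ is $u_i(I)=\sum_jq_jx_{ij}$. The approximation ratio is
\[
ar(\mathbb{M})=\sup_I\frac{v(A)}{\sum_iu_i(I)}.
\]

\noindent\textbf{Agreements.}
An \emph{agreement} of a coalition $C$ consists of finitely many inputs $I_1,\dots,I_k$ with the same set of agents, a $C$-manipulation $I_h'$ of each $I_h$, and positive probabilities $\pi_1,\dots,\pi_k$ that sum to $1$. The gain of a member $i$ is
\[
\sum_{h=1}^k\pi_h\big(u_i(I_h')-u_i(I_h)\big).
\]
A mechanism is \emph{ex-ante group strategyproof} if no agreement gives a positive gain to every member. It is \emph{strongly} so if no agreement gives a non-negative gain to every member and a positive gain to at least one.

Both notions imply truthfulness in expectation, which is the case $|C|=k=1$. The case $k=1$ of the strong notion is the group strategyproofness of \cite{AMZ}. If all gains are positive, the probabilities can be taken rational. Thus a mechanism is ex-ante group strategyproof if and only if there is no finite sequence of rounds over which a coalition can raise the total expected utility of each of its members.

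By \cite{AMZ}, the output of $\MG$ is obtained by letting $a_1,a_2,\dots$ take in turn their $b_i$ best remaining tasks. The first member of a coalition therefore never gains, so $\MG$ is ex-ante group strategyproof. The next example shows that shuffling destroys this property.

\begin{example}\label{ex:shuffle}
There are two agents of unit capacity and two tasks, with $q_1=2$ and $q_2=1$. Let $T_1=\{t_1,t_2\}$ and $T_2=\{t_1\}$. If $\MG$ is run in a uniformly random order, the utilities are $(3/2,1)$. If $a_1$ hides $t_1$, they become $(1,2)$. Suppose that the roles are exchanged in a second round. By doing each other this favour, both agents raise their total utility from $5/2$ to $3$.
\end{example}

\subsection{Paying Marginal Contributions with Lotteries}

We now show that any division of value in which no set of agents claims more than it could obtain alone can be realized by a lottery, up to the factor $2/e$. The constant comes from the following function.

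\begin{lemma}\label{lem:g}
There is a continuous function $g:[0,1]\to[1/e,1]$ such that
\[
\alpha'g(\alpha)+\alpha\, g(\alpha')\le1\quad\text{for all }\alpha,\alpha'\in[0,1],\qquad\text{and}\qquad\int_0^1\frac{d\alpha}{g(\alpha)}=\frac e2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:g}]
The map $\tau\mapsto(1-\tau)e^\tau$ has derivative $-\tau e^\tau$ and is a decreasing bijection of $[0,1]$. Define $g\big((1-\tau)e^\tau\big)=e^{\tau-1}$. Let $\alpha$ and $\alpha'$ correspond to $\tau$ and $\tau'$, and put $c=2-\tau-\tau'$. Then
\[
\alpha'g(\alpha)+\alpha\,g(\alpha')=c\,e^{1-c}\le1 .
\]
The same substitution turns the integral into $\int_0^1\tau e^\tau e^{1-\tau}\,d\tau=e/2$.
\end{proof}

\begin{theorem}\label{thm:lottery}
Given an MVbM input, let $\varphi\in\mathbb{R}^A_{\ge0}$ satisfy $\varphi(S)\le v(S)$ for every $S\subseteq A$. Then there is a lottery over $b$-matchings in which each agent $a_i$ has expected utility exactly $\frac2e\varphi_i$.
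\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lottery}]
Let $P$ be the set of utility vectors of fractional $b$-matchings. It is compact and convex. It also contains every non-negative vector that lies below one of its points, since the edges of each agent can be scaled down separately. Hence a non-negative vector outside $P$ can be separated from $P$ by non-negative weights. It thus suffices to prove that $\sum_i\lambda_i\varphi_i\le\frac e2W(\lambda)$ for every $\lambda\ge0$.

Fix $\lambda$. By the hypothesis and \eqref{eq:layers},
\begin{equation}\label{eq:double}
\sum_i\lambda_i\varphi_i=\int_0^\infty\varphi(S_s)\,ds\le\int_0^\infty\!\!\int_0^\infty r(S_s,\theta)\,d\theta\,ds .
\end{equation}
Let $(y,z)$ be optimal in \eqref{eq:dual}. From this single dual solution we build a vertex cover for every pair $s,\theta>0$. We \emph{mark}
\begin{align*}
\text{agent }a_i&\quad\text{if }\ \lambda_i>s\ \text{ and }\ y_i\ge\lambda_i\,\theta\,g(s/\lambda_i),\\
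\text{task }t_j&\quad\text{if }\ q_j>\theta\ \text{ and }\ z_j\ge q_j\,s\,g(\theta/q_j).
\end{align*}
Consider an edge $(i,j)$ with $\lambda_i>s$ and $q_j>\theta$. If neither endpoint were marked, Lemma \ref{lem:g} would give
\[
y_i+z_j<\lambda_iq_j\Big(\frac{\theta}{q_j}\,g\Big(\frac s{\lambda_i}\Big)+\frac s{\lambda_i}\,g\Big(\frac\theta{q_j}\Big)\Big)\le\lambda_iq_j,
\]
which contradicts dual feasibility. Therefore $r(S_s,\theta)$ is at most the total capacity of the marked agents plus the number of marked tasks.

An agent with $\lambda_i=0$ is never marked. For any other agent, the set of pairs $(s,\theta)$ at which it is marked has area
\[
\int_0^{\lambda_i}\frac{y_i}{\lambda_i\,g(s/\lambda_i)}\,ds=\frac e2\,y_i .
\]
In the same way, task $t_j$ is marked on a set of area $\frac e2z_j$. The right-hand side of \eqref{eq:double} is thus at most
\[
\frac e2\Big(\sum_ib_iy_i+\sum_jz_j\Big)=\frac e2\,W(\lambda).\qedhere
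\]
\end{proof}

\subsection{The Properties of the Mechanism}

Let $A_i=\{a_1,\dots,a_i\}$ and $A_0=\emptyset$. The \emph{marginal contribution} of $a_i$ is
\[
\varphi_i=v(A_i)-v(A_{i-1})\ge0 .
\]
For $i\in S$, submodularity gives $\varphi_i\le v(S\cap A_i)-v(S\cap A_{i-1})$. Summing over $i\in S$, we obtain $\varphi(S)\le v(S)$, so Theorem \ref{thm:lottery} applies. In Algorithm \ref{alg}, we define the mechanism $\MC$.

\begin{algorithm}[ht]
\caption{The Marginal Contribution mechanism $\MC$}\label{alg}
\textbf{Input}: The reported edges and capacities, and the values of the tasks.\\
\textbf{Output}: A random $b$-matching.
\begin{algorithmic}[1]
\State Compute $\varphi_i=v(A_i)-v(A_{i-1})$ for $i=1,\dots,n$.
\State Maximize $\beta$ over the fractional $b$-matchings $x$ with $\sum_jq_jx_{ij}=\beta\varphi_i$ for every $i$.
\State Draw a $b$-matching with marginals $x$.
\State Keep each of its edges with probability $2/(e\beta)$, and return the result.
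\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mech}
The mechanism $\MC$ is ex-ante group strategyproof in both the EMS and the ECMS, and $ar(\MC)=e/2$. On rational inputs, it runs in expected polynomial time.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:mech}]
By Theorem \ref{thm:lottery}, we have $\beta\ge2/e$. The last step is thus well defined, and
\begin{equation}\label{eq:utility}
u_i=\frac2e\big(v(A_i)-v(A_{i-1})\big).
\end{equation}
The utilities sum to $\frac2ev(A)$ on every input, so the ratio is $e/2$.

Let $i$ be the smallest index in a coalition $C$. A $C$-manipulation leaves $v(A_{i-1})$ unchanged and cannot increase $v(A_i)$. Hence $a_i$ does not gain on any input, and no agreement gives it a positive gain.

The mechanism solves $n$ MVbM problems and one linear program, and decomposes one fractional $b$-matching. The final coins can be tossed exactly, in expected polynomial time, by comparing random bits with increasingly accurate approximations of $2/(e\beta)$.
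\end{proof}

\begin{example}
In Example \ref{ex:shuffle}, we have $\varphi=(2,1)$. No lottery delivers this vector, since $a_1$ would need all of $t_1$. Step 2 finds $\beta=4/5$: agent $a_2$ receives $t_1$ with probability $2/5$, in which case $a_1$ receives $t_2$, and otherwise $a_1$ receives $t_1$.
\end{example}

Like $\MG$, the mechanism $\MC$ may let an agent do a favour at no cost. The following instance from \cite{AMZ} shows this. Take unit values and capacities, with $T_1=\{t_1,t_2\}$, $T_2=\{t_2\}$, and $T_3=\{t_1\}$. If $a_1$ hides $t_1$, then $\varphi$ changes from $(1,1,0)$ to $(1,0,1)$.

A small perturbation removes such favours. The mechanism $\MC^\eps$ runs $\MC$ with probability $1-\eps$. Otherwise, it draws an agent $a_i$ and a set $R\subseteq T$, independently and uniformly. It then gives $a_i$ the $\min\{b_i,|T_i\cap R|\}$ best tasks of $T_i\cap R$, and assigns nothing else.

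\begin{theorem}\label{thm:strong}
For every $\eps\in(0,1)$, the mechanism $\MC^\eps$ is strongly ex-ante group strategyproof in both the EMS and the ECMS, and $ar(\MC^\eps)\le e/(2-2\eps)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
The ratio follows from Theorem \ref{thm:mech}. Call a misreport of $a_i$ \emph{effective} if it changes $T_i$ or $\min\{b_i,|T_i|\}$. All utilities depend on the reports only through these quantities, so an agreement without effective misreports has zero gains.

In any other agreement, let $a_i$ be the first agent that misreports effectively on some input. By \eqref{eq:utility}, its utility from $\MC$ increases on no input. Its utility from the second branch depends only on its own report, and a misreport increases it for no $R$. If the misreport is effective, this utility strictly decreases for some $R$: take $R=\{t_j\}$ if a task $t_j$ is hidden, and $R=T_i$ otherwise. Hence the gain of $a_i$ is negative.
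\end{proof}

\section{The Optimality of the Ratio $e/2$}

We now prove that the ratio of $\MC$ cannot be improved.

\begin{theorem}\label{thm:lower}
Every randomized ex-ante group strategyproof mechanism has approximation ratio at least $e/2$. This holds even in the EMS with all capacities equal to $1$.
\end{theorem}

Throughout this section, all capacities are equal to $1$. We first reduce an arbitrary mechanism to one of two structured objects, and then bound each of them.

\subsection{Hierarchical and Transfer-Proof Rules}

Fix $N$ agents and a finite set $T$ of tasks with their values. A \emph{rule} assigns a fractional matching of $E$ to every edge set $E\subseteq[N]\times T$. Here agents may have no edges, and may hide all their edges. We write $u_i(E)$ for the utilities, and we say that the rule is
\begin{enumerate}[label=(\roman*)]
\item \emph{$\rho$-approximate} if, for every $E$, the sum $\sum_iu_i(E)$ is at least $1/\rho$ times the largest value of a matching in $E$;
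\item \emph{hierarchical} if, whenever $i<k$, the utility of $a_i$ does not increase when $a_k$ hides edges;
\item \emph{transfer-proof} if the total utility of a coalition does not increase when its members hide edges.
\end{enumerate}
Each property is preserved when the rule is restricted to fewer agents or tasks.

The next proof starts by attaching weights to the members of each coalition, in the spirit of Harsanyi's aggregation theorem \cite{Har}. It then uses Ramsey's theorem \cite{Ram}: for all integers $d$, $c$, and $M$ there is $n$ such that every colouring of the $d$-subsets of $[n]$ with $c$ colours admits a set of size $M$ whose $d$-subsets all have the same colour.

\begin{lemma}\label{lem:dichotomy}
Suppose that some ex-ante group strategyproof mechanism has ratio at most $\rho<\infty$. Then, for every $N$ and $T$, there is a $\rho$-approximate rule that is hierarchical or transfer-proof.
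\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dichotomy}]
Let $V$ be the total value of $T$ and fix $\eps\in(0,1/4)$. Partition $[0,1]$ into $\kappa=\lceil\eps^{-2}\rceil$ intervals of length at most $\eps^2$, and let $d=N\kappa$. Take $n$ from Ramsey's theorem for $d$-subsets, $\kappa^d$ colours, and $M=(N+1)d$. We run the mechanism with $n$ agents. The tasks are those of $T$, together with $n$ \emph{dummy} tasks of value $\eps^2/n$, which serve only to keep the reports non-empty. There are finitely many inputs with these agents and tasks.

\emph{Step 1: weights.}
For a coalition $C$, let $Z_C\subset\mathbb{R}^C$ be the finite set of vectors $(u_i(I')-u_i(I))_{i\in C}$, where $I$ is one of these inputs and $I'$ is a $C$-manipulation of $I$. By hypothesis, no convex combination of the vectors in $Z_C$ is positive in every coordinate. By the minimax theorem, there is a non-zero $\omega^C\in\mathbb{R}^C_{\ge0}$ such that
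\begin{equation}\label{eq:weights}
\sum_{i\in C}\omega^C_i\big(u_i(I')-u_i(I)\big)\le0\qquad\text{for all such $I$ and $I'$.}
\end{equation}
We scale $\omega^C$ so that its largest coordinate is $1$.

\emph{Step 2: a common pattern.}
List the members of each $d$-subset $C$ in increasing order, and colour $C$ by the sequence of intervals that contain their weights. Let $X$ be a set of $(N+1)d$ agents whose $d$-subsets all have the same colour $(J_1,\dots,J_d)$. Let $Y$ consist of the elements of $X$ of rank $d,2d,\dots,Nd$. There are at least $d-1$ elements of $X\setminus Y$ before the first element of $Y$, between any two consecutive ones, and after the last one. Thus, for every $C'\subseteq Y$ and every set of $|C'|$ positions in $[d]$, there is a $d$-subset $C\subseteq X$ with $C\cap Y=C'$ in which the members of $C'$ occupy those positions.

For $E\subseteq Y\times T$, let $I(E)$ be the input that consists of $E$ and of one edge from each of the $n$ agents to its own dummy task. The marginals of the mechanism on $I(E)$, restricted to $E$, define a rule on $Y$ and $T$. The dummy tasks have total value $\eps^2$, so this rule is $\rho$-approximate up to an additive error $\eps^2$.

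Suppose that the members of $C'=C\cap Y$ hide some edges of $E$, and let $\Delta_i$ be the resulting change in the utility of $i\in C'$ under the rule. Then $|\Delta_i|\le V$. The members of $C\setminus Y$ can receive only dummy tasks, so \eqref{eq:weights} gives
\begin{equation}\label{eq:restricted}
\sum_{i\in C'}\omega_i^C\Delta_i\le\eps^2 .
\end{equation}

\emph{Step 3: two cases.}
Suppose first that $J_p\subseteq[0,2\eps]$ for some position $p$. Let $p^*$ be a position with $1\in J_{p^*}$, so that $p^*\ne p$. Label $Y$ by $1,\dots,N$ in increasing order if $p^*<p$, and in decreasing order otherwise. Given labels $i<k$, choose $C$ with $C\cap Y=\{i,k\}$, with $i$ in position $p^*$ and $k$ in position $p$. Then $\omega^C_i\ge1/2$ and $\omega_k^C\le2\eps$. By \eqref{eq:restricted}, whenever $k$ hides edges,
\[
\Delta_i\le2\eps^2+4\eps V .
\]

In the remaining case, every $J_p$ lies in $[\eps,1]$. Since $d=N\kappa$, some interval $J$ appears in at least $N$ positions. Given a non-empty $C'\subseteq Y$, choose $C$ with $C\cap Y=C'$ and with the members of $C'$ in such positions. Their weights lie in $[\omega,\omega+\eps^2]$, where $\omega=\inf J\ge\eps$. By \eqref{eq:restricted}, we have $\omega\sum_{i\in C'}\Delta_i\le\eps^2+\eps^2NV$, and therefore
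\[
\sum_{i\in C'}\Delta_i\le\eps(1+NV).
\]

Finally, let $\eps\to0$ along a sequence on which the same case always occurs. The rules on $N$ agents and $T$ form a compact set, so a subsequence converges. Its limit is $\rho$-approximate. It is hierarchical in the first case and transfer-proof in the second.
\end{proof}

\subsection{The Hierarchical Case}

We construct inputs on which the vertex covers in the proof of Theorem \ref{thm:lottery} are asymptotically optimal.

\begin{lemma}\label{lem:gap}
For every $\rho<e/2$, there are an input with unit capacities and weights $\lambda_1\ge\dots\ge\lambda_N>0$ such that
\[
\int_0^\infty v(S_s)\,ds>\rho\,W(\lambda).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Fix $\delta\in(0,1/2)$, a large $L$, and a large integer $M$. Let $\nu$ be the measure on $\Omega=[1,L]^2$ with density $(c_1c_2)^{-2}$. Equivalently, $\nu$ is the Lebesgue measure in the coordinates $(1/c_1,1/c_2)$. Both agents and tasks have types in $\Omega$. We call an agent type $(\lambda,\eta)$ and a task type $(q,\zeta)$ \emph{compatible} if
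\[
\frac\eta q+\frac\zeta\lambda\ge1,\qquad\text{that is,}\qquad\lambda q\le\lambda\eta+q\zeta .
\]

Partition $\Omega$ into finitely many rectangles, within each of which each coordinate varies by a factor of at most $1+\delta$. For a rectangle $Q$ with upper right corner $(\bar c_1,\bar c_2)$, create $\lceil M\nu(Q)\rceil$ agents of weight $\bar c_1$ and the same number of tasks of value $\bar c_1$. Join all the agents of $Q$ to all the tasks of $Q'$ if some agent type in $Q$ is compatible with some task type in $Q'$. Number the agents by non-increasing weight.

\emph{An upper bound on $W(\lambda)$.}
Give each agent and each task of $Q$ the dual value $(1+\delta)^2\bar c_1\bar c_2$. By compatibility, this solution is feasible in \eqref{eq:dual}. Since $\int_\Omega c_1c_2\,d\nu=\ln^2L$, we obtain
\begin{equation}\label{eq:Wupper}
W(\lambda)\le2(1+\delta)^4M\ln^2L+O(1),
\end{equation}
where the last term accounts for the ceilings and does not depend on $M$.

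\emph{A lower bound on $r(S_s,\theta)$.}
To each $(\tau,\xi)\in[\delta,1-\delta]^2$, associate the types
\[
(\lambda,\eta)=\Big(\frac{s}{(1-\tau)e^{\tau}},\ \frac{\theta\,\tau e^{\tau-1}}{\xi}\Big),\qquad
(q,\zeta)=\Big(\frac{\theta}{\tau e^{1-\tau}},\ \frac{s\,(1-\tau)e^{-\tau}}{1-\xi}\Big).
\]
The ratios $\lambda/s$, $\eta/\theta$, $q/\theta$, and $\zeta/s$ lie in $[1/K,K]$ for some $K$ that depends only on $\delta$. Let $L>K^2$ and $s,\theta\in[K,L/K]$, so that both types belong to $\Omega$. We have $\lambda>s$ and $q>\theta$. Moreover, the two types are compatible, since by the Cauchy--Schwarz inequality
\[
\frac\eta q+\frac\zeta\lambda=\frac{\tau^2}{\xi}+\frac{(1-\tau)^2}{1-\xi}\ge1 .
\]
The maps $(\tau,\xi)\mapsto(1/\lambda,1/\eta)$ and $(\tau,\xi)\mapsto(1/q,1/\zeta)$ are injective and triangular. The absolute values of their Jacobians are
\[
\frac{\tau e^\tau}{s}\cdot\frac{e^{1-\tau}}{\theta\tau}=\frac e{s\theta}
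\qquad\text{and}\qquad
\frac{(1-\tau)e^{1-\tau}}{\theta}\cdot\frac{e^{\tau}}{s(1-\tau)}=\frac e{s\theta}.
\]

For rectangles $Q$ and $Q'$, consider the set of pairs $(\tau,\xi)$ whose agent type is in $Q$ and whose task type is in $Q'$. Multiply its area by $Me/(s\theta)$, and spread this mass evenly over the edges between the agents of $Q$ and the tasks of $Q'$. By the computation of the Jacobians, the agents of $Q$ receive a total mass of at most $M\nu(Q)$, and the tasks of $Q'$ receive at most $M\nu(Q')$. We have thus defined a fractional matching between $S_s$ and the tasks of value greater than $\theta$. Hence
\[
r(S_s,\theta)\ge\frac{Me(1-2\delta)^2}{s\theta}.
\]

Integrating over $[K,L/K]^2$ and using \eqref{eq:layers}, we get
\[
\int_0^\infty v(S_s)\,ds\ge Me(1-2\delta)^2\ln^2(L/K^2).
\]
The quotient of this bound and \eqref{eq:Wupper} tends to $e/2$ if we let $M\to\infty$, then $L\to\infty$, and then $\delta\to0$.
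\end{proof}

In this input every $S_s$ is a prefix of the agents, so the marginal contributions satisfy $\sum_i\lambda_i\varphi_i=\int_0^\infty v(S_s)\,ds$. Therefore the factor $2/e$ in Theorem \ref{thm:lottery} is the best possible. The same input bounds all hierarchical rules.

\begin{lemma}\label{lem:hier}
For every $\rho\in[1,e/2)$, there are $N$ and $T$ on which no hierarchical rule is $\rho$-approximate.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hier}]
Let $E$ be the edge set of Lemma \ref{lem:gap}. Toward a contradiction, assume that such a rule exists on its agents and tasks. Let $E^{(k)}$ contain only the edges of $a_1,\dots,a_k$. It is obtained from $E$ when the later agents hide all their edges, one agent at a time. Hence
\[
\sum_{i\le k}u_i(E)\ge\sum_{i\le k}u_i(E^{(k)})\ge\frac{v(A_k)}\rho .
\]
Since every $S_s$ is a prefix,
\[
W(\lambda)\ge\sum_i\lambda_iu_i(E)=\int_0^\infty\sum_{i\in S_s}u_i(E)\,ds\ge\frac1\rho\int_0^\infty v(S_s)\,ds>W(\lambda),
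\]
which is a contradiction.
\end{proof}

\subsection{The Transfer-Proof Case}

In a transfer-proof rule, an agent that reports more edges must gain at least as much as the others lose. Its utility is bounded, so along a long sequence of growing reports there is a step at which it does little harm. We use such steps to add agents to a market until they are owed more than the tasks are worth.

\begin{lemma}\label{lem:transfer}
For every finite $\rho\ge1$, there is $N$ such that no transfer-proof rule on $N$ agents and $N$ tasks of value $1$ is $\rho$-approximate.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Set
\[
\gamma=\rho^{-8},\qquad R=\lceil8/\gamma^2\rceil,\qquad B=\lceil R+8R/\gamma\rceil .
\]
Choose an integer $K$ with $(1+1/R)^K>1/\gamma$, and let $N=(K+1)B^K$. Toward a contradiction, assume that such a rule exists. Both of its properties are given by linear inequalities and are invariant under renaming. After averaging over all permutations of the agents and of the tasks, we may thus assume that utilities are invariant under isomorphisms of the graph.

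For $k=0,\dots,K$, we construct an edge set with at least $B^{K-k}$ connected components isomorphic to one graph $\Gamma_k$. Suppose that $\Gamma_k$ has $p_k$ agents and $m_k$ tasks, and let $w_k$ be the total utility in each copy. We maintain
\begin{equation}\label{eq:invariant}
\frac{w_k}{m_k}\ge\frac1\rho\Big(\frac{p_k}{m_k}\Big)^{1/8},\qquad\frac{p_k}{m_k}\ge\Big(1+\frac1R\Big)^k,\qquad p_k\le B^k .
\end{equation}
Since $w_k\le m_k$, the first inequality implies
\begin{equation}\label{eq:consequence}
\frac{p_k}{m_k}\le\frac1\gamma\qquad\text{and}\qquad\frac{w_k}{p_k}\ge\frac1\rho\Big(\frac{p_k}{m_k}\Big)^{-7/8}\ge\gamma .
\end{equation}
For $k=K$, the bounds on $p_k/m_k$ in \eqref{eq:invariant} and \eqref{eq:consequence} contradict each other.

For $k=0$, take $B^K$ disjoint edges. Symmetry and the approximation guarantee give $w_0\ge1/\rho$, so \eqref{eq:invariant} holds.

Suppose that the construction has reached $k<K$. Write $p,m,w$ for $p_k,m_k,w_k$, and let $n'=B^{K-k-1}$. Among $Bn'$ copies of $\Gamma_k$, select $n'$ disjoint groups of $R$ copies each. We call the other $(B-R)n'$ copies the \emph{reserve}. To each group, assign $p$ \emph{new} agents that have had no edges so far. Each step uses at most $B^K$ new agents, so $N$ agents suffice.

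For $\ell=0,\dots,R$, let $E^\ell$ be obtained by joining the new agents of every group to all the tasks in the first $\ell$ copies of that group. We call these copies \emph{attached}. In $E^\ell$, let $F_\ell$ be the total utility of the new agents of one group, $H_\ell$ that of one attached copy, and $U_\ell$ that of one unattached copy. These numbers are well defined by symmetry. We have $F_0=0$, $U_0=w$, and $F_\ell\le p\le w/\gamma$. We now apply transfer-proofness in three ways.
\begin{enumerate}[label=(\alph*)]
\item Take the coalition of all new agents and the reserve, and let the new agents hide all their edges. Then $(B-R)U_\ell+F_\ell\ge(B-R)w$. By the choice of $B$,
\[
U_\ell\ge w-\frac w{8R}.
\]
\item For $\ell\ge1$, take the coalition of all new agents and the $\ell$-th copy of every group. Let the new agents hide their edges to those copies. Then
\[
F_\ell+H_\ell\ge F_{\ell-1}+U_{\ell-1}.
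\]
\item For $\ell\ge1$, the new agents can hide edges so that each has the same neighbours as a distinct agent in the first copy of its group. Let $F^*$ be the resulting total utility of the new agents of one group, so that $F_\ell\ge F^*$. By symmetry, the first copy then has total utility $F^*$ as well. From this edge set, the coalition of all new agents and all first copies can move to $E^0$, so $2F^*\ge w$. Hence
\[
F_\ell\ge w/2 .
\]
\end{enumerate}

We claim that $F_\ell-F_{\ell-1}\le F_\ell/(2\ell)$ for some $\ell\in\{2,\dots,R\}$. Otherwise, for every such $\ell$, we would have $F_\ell\ge(1+\frac1{2\ell})F_{\ell-1}\ge\sqrt{(\ell+1)/\ell}\,F_{\ell-1}$. By (c), this would give
\[
F_R\ge\frac w2\sqrt{\frac{R+1}2}>\frac w\gamma,
\]
which is impossible.

Fix such an $\ell$, and take $E^\ell$ as the next edge set. Let $\Gamma_{k+1}$ be the component formed by the new agents and the attached copies of one group. There are $n'$ copies of it, and $p_{k+1}=(\ell+1)p$ and $m_{k+1}=\ell m$. By (b) and the choice of $\ell$, and then by (a) and (c),
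\[
w_{k+1}=\ell H_\ell+F_\ell\ \ge\ \ell\,U_{\ell-1}+\frac{F_\ell}2\ \ge\ \ell w-\frac w8+\frac w4 .
\]
Thus the number of agents per task is multiplied by $1+1/\ell$, while the utility per task is multiplied by at least $1+\frac1{8\ell}\ge(1+1/\ell)^{1/8}$. Since $\ell\le R<B$, the inequalities \eqref{eq:invariant} hold for $k+1$.
\end{proof}

\subsection{The Lower Bound and its Consequences}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Toward a contradiction, assume that an ex-ante group strategyproof mechanism has ratio $\rho<e/2$. Let $N$ be the larger of the numbers of agents in Lemmas \ref{lem:hier} and \ref{lem:transfer}, and let $T$ be the disjoint union of their sets of tasks. Lemma \ref{lem:dichotomy} gives a $\rho$-approximate rule on $N$ agents and $T$. If it is hierarchical, its restriction contradicts Lemma \ref{lem:hier}. If it is transfer-proof, its restriction contradicts Lemma \ref{lem:transfer}.
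\end{proof}

The mechanism $\MC$ treats the agents asymmetrically, and this cannot be avoided. A mechanism is \emph{anonymous} if permuting the agents of an input permutes their utilities in the same way.

\begin{theorem}\label{thm:anon}
No anonymous ex-ante group strategyproof mechanism has a finite approximation ratio. In particular, running a mechanism of finite ratio on a uniformly random order of the agents is never ex-ante group strategyproof.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:anon}]
For an anonymous mechanism, the set $Z_C$ in the proof of Lemma \ref{lem:dichotomy} is invariant under permutations of $C$. Averaging \eqref{eq:weights} over these permutations, we may take all the weights equal to $1$. The second case of Step 3 then always occurs. A finite ratio $\rho$ would thus give $\rho$-approximate transfer-proof rules of every size, contradicting Lemma \ref{lem:transfer}. Finally, a uniformly random order makes any mechanism anonymous and does not increase its ratio.
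\end{proof}

It is also essential that a task has the same value for all agents. Consider the model of \cite{DG}, in which each edge $(i,j)$ has its own public value $q_{ij}$. Mechanisms, rules, and agreements are defined as before, with $q_{ij}$ in place of $q_j$.

\begin{theorem}\label{thm:edge}
If the value of a task may depend on the agent, no ex-ante group strategyproof mechanism has a finite approximation ratio.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
Assume that the ratio is $\rho<\infty$, and let $N>2\rho$ be at least the number in Lemma \ref{lem:transfer}. Let $T$ consist of $N$ tasks of value $1$ and of one special task. Repeat the proof of Lemma \ref{lem:dichotomy} with $V=2^N$, allowing the special task to have any of the values $2,4,\dots,2^N$ for each agent. The family of inputs is still finite, so the weights and the set $Y$ exist as before. Once $Y$ is labelled, give the special task the value $2^i$ for the agent with label $i$. We obtain a $\rho$-approximate rule, which is hierarchical by Lemma \ref{lem:transfer}.

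Now let every agent be adjacent only to the special task, and let $x_i$ be the probability that $a_i$ receives it. As in Lemma \ref{lem:hier}, we have $\sum_{i\le k}2^ix_i\ge2^k/\rho$ for every $k$. Dividing by $2^k$ and summing over $k$ gives $N/\rho\le2\sum_ix_i\le2$, which is a contradiction.
\end{proof}

\section{Conclusion and Future Work}

We considered the MVbM problem with risk-neutral agents that can hide edges and exchange favours across inputs. Randomization lowers the optimal ratio of ex-ante group strategyproof mechanisms from $2$ to exactly $e/2$. An optimal mechanism keeps the order of the agents fixed and uses its lottery to pay each of them $2/e$ of its marginal contribution. Some asymmetry among the agents is necessary for a bounded ratio, and no bounded ratio is possible with arbitrary values on the edges.

Our lower bound uses agreements that involve many agents and several inputs. It therefore says nothing about mechanisms that are only truthful, that resist only small coalitions, or that are group strategyproof only on each input separately. For these classes, the results of this paper and of \cite{DG} place the optimal ratio between $1.09$ and $e/2$. The number of agents required by the proof is also very large, and it would be useful to know the optimal ratio for a given $n$. Finally, we have treated the tasks as passive. We leave open whether the ratio $e/2$ can be retained when they can hide edges as well.

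\end{document}
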